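# How Many Funds Does Risk Aversion Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Markowitz's model a single risky fund serves every risk-averse investor. We determine what replaces this fact when the market distribution is arbitrary and side information is available. Consider all investors whose absolute risk aversion lies in a fixed band. With $N$ assets, the worst-case number of funds needed to bring each of them within $\varepsilon$ of her optimal certainty equivalent is

$$\exp\Big(\Theta\big(\min\{\sqrt N\,\varepsilon^{-1/4},\ \varepsilon^{-1/2}\}\big)\Big).$$

The funds can be computed from the market alone, and the holdings from the utility alone. The lower bound holds even when every party knows everything. Exponentially many funds are already needed for one bounded asset with pairwise independent features and no binding constraint. For one asset, funds that compete with all linear policies can be learned from a sample of size linear in the number of features.

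## 1 Introduction

Much of the influence of Markowitz's theory [14] comes from the separation theorem of Tobin [20]. When returns are Gaussian, all risk-averse investors hold the same risky fund and differ only in the amount. The manager needs no knowledge of her clients, and one product serves them all. Outside this setting, exact separation is exceptional. Cass and Stiglitz [5] identified the few families of utilities that separate in every market, and Ross [17] characterized the distributions that separate for every utility.

The manuscript *Big Data Portfolio Optimization* [1] (see also [2]) gives up both kinds of assumption. It takes a general concave utility and an unknown joint distribution of returns and features, and learns a policy mapping features to positions. This policy has to be computed again for each investor. We ask how much of the separation theorem survives in such a model: how many feature-driven funds must a manager offer, if each client is to be nearly optimal while holding a fixed combination of them?

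We answer this question up to constant factors in the exponent, for all numbers of assets. The obvious solution sorts investors into types and gives each type its own fund. This takes $\exp(\Theta(\varepsilon^{-1/2}))$ funds, even with one asset. We first show that letting investors combine funds lowers the exponent to $\sqrt N\varepsilon^{-1/4}$. We then show that nothing improves on the better of these two constructions. Finally, we learn the funds from data.

For a portfolio manager, the guidance is twofold. Adding features, or even assets, cannot push the required number of funds beyond a ceiling that depends only on the accuracy. However, no family of polynomial size is safe in all markets, so a small product line has to be justified by assumptions on the returns or on the clients.

Earlier extensions of the mutual fund theorem restrict the market. Schachermayer, Sîrbu and Taflin [18] use a replicability condition, and Dokuchaev [7] uses a diffusion driven by few factors. Franke and Graf [8] study approximate separation among HARA investors. We know of no earlier determination of the number of funds for arbitrary distributions and nonparametric preferences.

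The closest results in learning theory concern omniprediction. Gopalan et al. [10] show that $\tilde O(\varepsilon^{-2/3})$ statistics of an outcome suffice for all convex Lipschitz losses, and Hu et al. [12] study the bit length of representations shared by many tasks. Both allow nonlinear post-processing by the user. An investor in funds can only combine them linearly, so we must approximate the optimal *decisions* by a linear space.

Our tools come from approximation theory and communication complexity. The upper bound was suggested by quantum algorithms for integration and mean estimation [6, 11, 16], and by the fact that short quantum protocols produce matrices of low rank [4]. The proof itself is classical and uses a positive polynomial kernel in the spirit of Newman and Shapiro [15]. The lower bounds use the spectral discrepancy method (see [19]) and the duality between one-sided approximation and pseudorandom distributions (see [3]).

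## 2 Model and Main Results

### 2.1 Assumptions and definitions

Fix $0<\alpha<\beta$. The class $\boldsymbol U$ of investors consists of the utilities $u:[-1,1]\to\mathbb R$ with a positive Lipschitz derivative such that

$$u(0)=0,\qquad u'(0)=1,\qquad \alpha\le -u''/u'\le\beta\quad\text{almost everywhere}.$$

Thus $e^{-\beta}\le u'\le e^\beta$ and $\mu\le-u''\le L$, where $\mu=\alpha e^{-\beta}$ and $L=\beta e^\beta$. Unless stated otherwise, $c,C$ are positive constants that depend only on $\alpha,\beta$ and may change between lines.

A *market* with $N$ assets consists of a random pair $(X,R)$ and a nonempty compact convex set $\boldsymbol A\subset\mathbb R^N$ of admissible portfolios. The side information $X$ is arbitrary. The excess return $R\in\mathbb R^N$ is bounded, and $|a^Tr|\le1$ for all $a\in\boldsymbol A$ and all $r$ in its support. A *policy* is a measurable map $f$ from side information to $\boldsymbol A$. Its expected utility and certainty equivalent are

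$$\Psi_u(f)=\boldsymbol E\,u(f(X)^TR),\qquad \mathrm{CE}_u(f)=u^{-1}(\Psi_u(f)).$$

The model of [1] has $N=1$, features $X\in\mathbb R^p$ and policies $f(x)=q^Tx$.

**Definition.** A *fund* is a measurable map from side information to $\mathbb R^N$. Funds $\phi_1,\dots,\phi_K$ are *$\varepsilon$-sufficient* if, for every $u\in\boldsymbol U$, their linear span contains a policy whose certainty equivalent is within $\varepsilon$ of the best possible. Let $K(N,\varepsilon)$ be the least $K$ such that every market with $N$ assets has $K$ funds that are $\varepsilon$-sufficient.

**Theorem 1.** *Let $\Omega(N,\varepsilon)=\min\{\sqrt N\varepsilon^{-1/4},\varepsilon^{-1/2}\}$. For all $N\ge1$ and $0<\varepsilon\le c$,*

$$c\,\Omega(N,\varepsilon)\le\log K(N,\varepsilon)\le C\,\Omega(N,\varepsilon).$$

Differences of certainty equivalents and of expected utilities agree within a factor $e^\beta$. We therefore measure the *loss* of a policy in expected utility. Theorem 1 follows from Theorems 2, 3 and 4 below.

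### 2.2 Separating tastes from beliefs

The upper bound holds in a stronger form. Let $F$ be a law of returns compatible with $\boldsymbol A$. To cover the regularization used in [1], let $\lambda\ge0$ and put

$$J_u(a)=\int u(a^Tr)\,F(dr)-\lambda\|a\|^2.$$

**Theorem 2.** *For $N\ge1$ and $0<\varepsilon<1$ there are $K\le e^{C\Omega(N,\varepsilon)}$ functions $w_1,\dots,w_K:\boldsymbol U\to[-2,2]$ with the following property. For every $(F,\boldsymbol A,\lambda)$ there are portfolios $\phi_1,\dots,\phi_K\in\boldsymbol A$ such that, for all $u\in\boldsymbol U$,*

$$\bar a(u):=\sum_{j=1}^K w_j(u)\phi_j\in\boldsymbol A,\qquad J_u(\bar a(u))\ge\max_{\boldsymbol A}J_u-\varepsilon.$$

Applying this to the conditional law of $R$ given $X=x$ produces funds $\phi_j(x)$. They can be taken measurable, since the construction makes only finitely many choices of orthonormal bases and of maximizers on $\boldsymbol A$. An investor thus fixes her holdings without knowing the market, and is nearly optimal conditionally on each value of $X$.

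The proof builds a randomized gradient ascent in which the utility affects only the probabilities of the possible trajectories. We show that these probabilities, as functions of $u$, lie in a small linear space that does not depend on the market. The mean of the final iterate then has the required form, and concavity makes it nearly optimal.

Let $H\subset L^2(F)$ be the space of payoffs $r\mapsto a^Tr$. It has dimension at most $N$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for its inner product and norm, and identify a portfolio with its payoff inside these symbols.

Divide $[-1,1]$ into $d$ equal intervals. The *$d$-label* of $u$ is the step function $g_0$ obtained by evaluating $u'$ at each left endpoint and rounding down to a multiple of $1/d$.

**Lemma 1.** *There are at most $e^{Cd}$ labels, and $\|u'-g_0\|_\infty\le C/d$. If $u$ and $\tilde u$ have the same label, then every maximizer $\tilde a$ of $J_{\tilde u}$ satisfies $J_u(\tilde a)\ge\max J_u-C/d^2$.*

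*Proof.* The approximation bound follows from the Lipschitz property of $u'$. The value of $g_0$ at zero has at most $C$ possibilities, and so does each jump, which gives the count. Since $\|u'-\tilde u'\|_\infty\le C/d$, strong concavity gives, for $a\in\boldsymbol A$,

$$J_u(a)-J_u(\tilde a)\le-\frac\mu2\|a-\tilde a\|_F^2+\frac Cd\|a-\tilde a\|_F\le \frac{C'}{d^2}.\qquad\square$$

Let $G_u(a)$ be the orthogonal projection onto $H$ of $r\mapsto u'(a^Tr)$. It is the gradient of expected utility at $a$.

**Lemma 2.** *For every integer $k\ge1$ there is a space $\boldsymbol V_k$ of bounded functions on $\boldsymbol U$, of dimension at most $e^{CNk}$, with the following property. For every $(F,a)$ there is a random estimate $\hat G\in H$ with finitely many outcomes such that:*

- *the value of $\hat G$ at each outcome does not depend on $u$;*
- *the probability of each outcome, as a function of $u$, belongs to $\boldsymbol V_k$;*
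- *$\boldsymbol E\|\hat G-G_u(a)\|_F^2\le C/(N^2k^4)$ for every $u$.*

*Proof.* Put $d=Nk$ and let $g_0$ be the $d$-label of $u$. For $1\le j\le\lceil\log_2k\rceil$, let $g_j$ be the step function on $2^jd$ equal intervals that agrees with $u'$ at the left endpoints. The last of these functions is within $C/(dk)$ of $u'$. The difference $g_j-g_{j-1}$ is described by $2^jd$ numbers and is bounded by $\delta_j=C/(2^jd)$.

Let $z_j$ be the projection onto $H$ of $r\mapsto(g_j-g_{j-1})(a^Tr)/\delta_j$. It lies in the unit ball and is linear in those $2^jd$ numbers. Embed $H$ isometrically in $\mathbb R^N$ and estimate the $z_j$ independently by Claim 1 of the Appendix, with parameters $k_j=\lceil k2^{-j/2}\rceil$. Call the estimates, projected back to $H$, $\hat z_j$.

An outcome consists of the label and the outcomes of these estimates. Let $\hat G$ be the projection of $r\mapsto g_0(a^Tr)$ plus $\sum_j\delta_j\hat z_j$. By Minkowski's inequality, its root mean squared error is at most

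$$\frac C{dk}+\sum_{j\ge1}\frac{C}{2^jd\,k_j}\le\frac {C'}{dk}=\frac{C'}{Nk^2}.$$

The probability of an outcome is the indicator of a label times one polynomial for each $j$. The $j$th polynomial has $2^jd$ variables and degree at most $2N(k_j-1)\le2d\,2^{-j/2}$. Let $\boldsymbol V_k$ be the span of all such products. It does not depend on $(F,a)$. Polynomials of degree at most $D$ in $M$ variables form a space of dimension at most $(e(1+M/D))^D$, so

$$\log\dim\boldsymbol V_k\le Cd+\sum_{j\ge1}2d\,2^{-j/2}\big(1+\log(1+2^{3j/2})\big)\le C'd.\qquad\square$$

**Lemma 3.** *Let $a\in\boldsymbol A$ and $\xi=\|\hat G-G_u(a)\|_F$. Let $a^+$ maximize*

$$Q(b)=\langle\hat G,b-a\rangle-L\|b-a\|_F^2-\lambda\|b\|^2$$

*over $\boldsymbol A$. With $\gamma=\mu/(4L)$,*

$$\max J_u-J_u(a^+)\le(1-\gamma)\big(\max J_u-J_u(a)\big)+\xi^2/L.$$

*Proof.* Write $I=\int u(a^Tr)F(dr)$. Smoothness gives

$$J_u(a^+)\ge I+Q(a^+)+\tfrac L2\|a^+-a\|_F^2-\xi\|a^+-a\|_F\ge I+Q(a^+)-\frac{\xi^2}{2L}.$$

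Let $a^\star$ maximize $J_u$, and put $D=\|a^\star-a\|_F$ and $b=a+\gamma(a^\star-a)$. Strong concavity of $u$ and convexity of the penalty give

$$I+Q(b)\ge(1-\gamma)J_u(a)+\gamma J_u(a^\star)+\Big(\frac{\gamma\mu}2-L\gamma^2\Big)D^2-\gamma\xi D.$$

The last two terms sum to $L\gamma^2D^2-\gamma\xi D\ge-\xi^2/(4L)$. Now use $Q(a^+)\ge Q(b)$. $\square$

We can now describe the ascent. Fix a representative utility for each label. If $N>\varepsilon^{-1/2}$, take $d=\lceil C\varepsilon^{-1/2}\rceil$ and output the optimal portfolio of the representative of $u$. By Lemma 1, the loss is at most $\varepsilon$.

Otherwise put $k=\lceil CN^{-1/2}\varepsilon^{-1/4}\rceil$. Start from the portfolio of Lemma 1 with $d=Nk$, and make $T=\lceil 2\gamma^{-1}\log k\rceil$ steps of Lemma 3. At step $t$, estimate the gradient by Lemma 2 with parameter

$$k^{(t)}=\lceil k(1-\gamma)^{(T-t)/8}\rceil.$$

If the constant in $k$ is large enough, the expected final loss is at most

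$$\frac{C(1-\gamma)^T}{N^2k^2}+\frac C{N^2k^4}\sum_{t=1}^T(1-\gamma)^{(T-t)/2}\le\frac {C'}{N^2k^4}\le\varepsilon.$$

In both cases, let $\bar a(u)$ be the expected output. It belongs to $\boldsymbol A$, and by Jensen's inequality its loss is at most $\varepsilon$.

Given the initial label and the successive outcomes, the iterates do not depend on $u$. Hence each coordinate of $\bar a(\cdot)$ belongs to the space $\boldsymbol V$ spanned by products of a label indicator and one function from each $\boldsymbol V_{k^{(t)}}$. In the first case there are only the indicators. In the second, $\sum_tk^{(t)}\le T+Ck\le C'k$. In both cases $K=\dim\boldsymbol V\le e^{C\Omega(N,\varepsilon)}$, and $\boldsymbol V$ does not depend on $(F,\boldsymbol A,\lambda)$.

Finally, take a basis $v_1,\dots,v_K$ of $\boldsymbol V$. Choose $u_1,\dots,u_K$ so that $|\det(v_i(u_j))|$ is at least half of its supremum. Cramer's rule gives weights $|w_j(u)|\le2$ with $v(u)=\sum_jw_j(u)v(u_j)$ for all $v\in\boldsymbol V$. Setting $\phi_j=\bar a(u_j)$ completes the proof of Theorem 2.

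### 2.3 One asset and many features

We now show that the exponent $1/4$ is attained in the model of [1].

**Theorem 3.** *Fix $\lambda\ge0$, and let constants depend on $\lambda$. For every small $\varepsilon$ there is a market with one asset, $|R|\le1$, $\boldsymbol A=[-1,1]$ and pairwise independent $\pm1$ features, with the following properties. Every policy is of the form $q^TX$, and satisfies $\boldsymbol E(q^TX)^2=\|q\|^2$. Any linear space that contains, for each $u\in\boldsymbol U$, an $\varepsilon$-optimal policy for*

$$\boldsymbol E\,u(R\,q^TX)-\lambda\|q\|^2$$

*has dimension at least $\exp(c\varepsilon^{-1/4})$. The investors who force this bound have optimal positions in the interior of $\boldsymbol A$.*

The proof stores $m$ bits in the utility and $m$ bits in the side information. We arrange for the optimal position to contain a term of size $m^{-2}$ that depends on their inner product modulo $3$. Such a term is nearly orthogonal to every matrix of low rank.

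All our lower bounds use the following utilities. Let $\kappa=(\alpha+\beta)/2$. Choose $\zeta>0$ and $0<\eta\le1/2$ so small that $\eta(\kappa+2\lambda)\le1/8$ and

$$\alpha<\frac{\kappa-\zeta}{1+(\kappa+\zeta)\eta}<\frac{\kappa+\zeta}{1-(\kappa+\zeta)\eta}<\beta.$$

If $b$ is $\zeta$-Lipschitz and $b(0)=0$, then

$$u'(y)=1-\kappa y+b(y),\qquad |y|\le\eta,\tag{1}$$

defines a member of $\boldsymbol U$, once continued with constant risk aversion $\kappa$.

For $1\le i\le m$ and $1\le j\le8$, put

$$r_{ij}=\frac12+\frac{8(i-1)+j-1/2}{16m},\qquad y_{ij}=\eta r_{ij},\qquad t=\frac\theta m.$$

Here $\theta>0$ is a sufficiently small constant, independent of $m$. The *window* around $y_{ij}$ is the interval of radius $w=\eta/(64m)$. Consecutive windows are separated by gaps of length $2w$. For small $\theta$, we may therefore prescribe any constant value in $[-2t,2t]$ for $b$ on each window, and interpolate linearly. Unless specified otherwise, $b=0$ on $[-\eta,0]$.

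We also use the signs $(e_1,\dots,e_8)=(1,-1,-1,1,-1,1,1,-1)$. For each $i$ they satisfy

$$\sum_je_j=\sum_je_jr_{ij}=\sum_je_jr_{ij}^2=0.\tag{2}$$

*Proof of Theorem 3.* Let $x$ be uniform on $\{\pm1\}^m$. The features are all $2^m$ products of its coordinates, including the empty product. They are pairwise independent and form an orthonormal basis of the functions of $x$.

Given $x$, let $R=r_{ij}$ with probability $p_+(1+x_ie_j)/(8m)$, and $R=-1/2$ with probability $1-p_+$. By (2), the first two conditional moments of $R$ do not depend on $x$. Put $\Gamma=\kappa\boldsymbol ER^2+2\lambda$. The quantity $\boldsymbol ER-\Gamma\eta$ is negative at $p_+=1/4$ and positive at $p_+=3/4$. Choose $p_+$ between these values so that it vanishes.

For $s\in\{\pm1\}^m$, define $u_s$ by (1) with $b=ts_ie_j/r_{ij}$ on the window around $y_{ij}$. Let $S=s^Tx$ and $\Delta=p_+t/(m\Gamma)$. By (2), the derivative of the conditional objective at a position $a$ with $|a-\eta|\le w$ is

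$$\Gamma(\eta-a)+\Gamma\Delta S-\frac{1-p_+}2\,b(-a/2).\tag{3}$$

It remains to choose $b$ on the negative half-line. For every integer $S\in[-m,m]$, set

$$a(S)=\eta+\Delta S+\theta\Delta\cos\frac{2\pi S}3,\qquad b\Big(-\frac{a(S)}2\Big)=-\frac{2\Gamma\theta\Delta}{1-p_+}\cos\frac{2\pi S}3.$$

The points $-a(S)/2$ are at least $\Delta/4$ apart, and the prescribed values are at most $8\Gamma\theta\Delta$ in absolute value. For small $\theta$, linear interpolation is therefore $\zeta$-Lipschitz, and $|a(S)-\eta|\le2m\Delta\le w$. Expression (3) vanishes at $a(S)$, so the optimal policy of $u_s$ is $a(s^Tx)$.

Suppose that a space of dimension $K$ contains, for each $s$, a policy $f_s$ with loss at most $(\mu/8)(\theta\Delta/8)^2$. Since $R^2\ge1/4$, strong concavity gives

$$\|f_s(x)-a(s^Tx)\|_2\le\theta\Delta/8,$$

where the norm is taken over independent uniform $s$ and $x$. The matrix

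$$B(s,x)=f_s(x)-\eta-\Delta s^Tx$$

has rank at most $K+m+1$, and $\|B\|_2\le2\theta\Delta$. With $\omega=e^{2\pi\mathrm i/3}$,

$$\boldsymbol E\big[\omega^S\cos(2\pi S/3)\big]=\tfrac12\big(1+(-\tfrac12)^m\big)\ge\tfrac14,$$

so $|\boldsymbol E B\omega^S|\ge\theta\Delta/8$. Claim 2 now gives

$$K+m+1\ge(4/3)^m/256.$$

Since $\Delta$ is of order $m^{-2}$, we may take $m=\lfloor c\varepsilon^{-1/4}\rfloor$. $\square$

The same utilities show that combining funds is essential in Theorem 2.

**Proposition 1.** *There is a one-asset market in which any set containing an $\varepsilon$-optimal policy for every $u\in\boldsymbol U$ has at least $\exp(c\varepsilon^{-1/2})$ elements.*

*Proof.* Let the side information be a uniform index $i\le m$. Let $R=r_{i1}$ with probability $p_i$ and $R=-1/2$ otherwise. Choose $p_i\in[1/4,3/4]$ and $\Gamma_i$ as $p_+$ and $\Gamma$ were chosen above. Use the preceding utilities with $b=0$ on the negative half-line. The optimal position of $u_s$ is $\eta+p_its_i/\Gamma_i$.

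A greedy packing gives at least $e^{m/8}$ sign vectors at pairwise Hamming distance at least $m/4$. Their optimal policies are $ct$ apart in $L^2$. By strong concavity, no policy is $\varepsilon$-optimal for two of them when $\varepsilon<c/m^2$. $\square$

### 2.4 Many assets

**Theorem 4.** *For $N\ge2$ and $\varepsilon\le c$, we have $\log K(N,\varepsilon)\ge c\,\Omega(N,\varepsilon)$.*

Here we split the $m$ bits into blocks, with one asset per block. The admissible set is a paraboloid from which small caps have been cut at the points of a lattice. We bound the loss from below by a matrix whose rank is controlled by the number of funds. Admissibility forces this matrix to be large on the lattice, and low rank then forces it to be large on average.

**The market.** Let $m=\nu k$, with $\nu\le N-1$, and split $\{1,\dots,m\}$ into $\nu$ blocks of size $k$. The side information $x$ is uniform on $\{\pm1\}^m$. Returns are determined by an independent uniform pair $(i,j)$:

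$$R_0=y_{ij},\qquad R_l=\sqrt\nu\,x_ie_j\,\mathbf 1\{i\text{ lies in block }l\}\quad(1\le l\le\nu).$$

Any remaining assets return zero and are ignored. Investor $u_s$ is given by (1), with $b=ts_ie_j$ on the window around $y_{ij}$. Put

$$\ell=\boldsymbol E[R_0(1-\kappa R_0)]\in[\eta/4,\eta],\qquad \tau=\frac{\sqrt\nu\,t}{m(\kappa+2\ell)}.$$

Let $S\in\mathbb Z^\nu$ be the vector of block sums of $s_ix_i$, and let $v=\tau S$. Then $\sqrt\nu|v_l|\le t/\kappa$ and $\|v\|\le t/\kappa$.

Take the ternary code $\boldsymbol C$, of dimension $r$, and the integer $\rho$ from Claim 3. Define

$$\Lambda=\{z\in\mathbb Z^\nu:\ \xi^Tz\equiv0\pmod 3\text{ for all }\xi\in\boldsymbol C\},\qquad h=\tau^2\rho\le t^2/\kappa^2,$$

$$W(z)=\max\Big\{\|z\|^2,\ \sup_{y\in\tau\Lambda}\big(2y^Tz-\|y\|^2+h\big)\Big\}=\|z\|^2+\big(h-\operatorname{dist}(z,\tau\Lambda)^2\big)_+.$$

The function $W$ is convex and even. The admissible set is

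$$\boldsymbol A=\big\{(a_0,z):\ |a_0|+W(z)\le1,\ \ \sqrt\nu\,\|z\|_\infty\le1/2\big\}.$$

All its payoffs lie in $[-1,1]$.

**Lemma 4.** *For $(a_0,z)\in\boldsymbol A$, put $B=1-a_0+\|v\|^2-2v^Tz$. Then $|B|\le5$, and $B\ge h$ whenever $S\in\Lambda$. Given $x$, the loss of this portfolio for $u_s$ is at least*

$$\ell B-\ell h\,\mathbf 1\{\operatorname{dist}(S,\Lambda)^2<\rho\}-2Lt^4/\kappa^4.$$

*Proof.* The first bound follows from $|a_0|,\|z\|,\|v\|\le1$. If $S\in\Lambda$, then $1-a_0\ge W(z)\ge2v^Tz-\|v\|^2+h$, which is the second.

Let $J$ be the conditional expected utility. For small $\theta$, the payoffs of the portfolio $(1,v)$ stay in their windows. By (1) and (2),

$$\partial_0J(1,v)=\ell,\qquad\partial_lJ(1,v)=\sqrt\nu\,tS_l/m-\kappa v_l=2\ell v_l.$$

Concavity therefore gives

$$J(a_0,z)\le J(1,v)-\ell\|v\|^2-\ell B.$$

On the other hand, $W(v)\le2t^2/\kappa^2$, so $(1-W(v),v)$ is admissible. By smoothness its value is at least $J(1,v)-\ell W(v)-LW(v)^2/2$. Subtract the two bounds and use the second formula for $W$. $\square$

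Now suppose that each $u_s$ holds a policy in the span of $K$ funds. Lemma 4 defines a matrix $B(s,x)$. Each coordinate of the portfolio is a matrix of rank at most $K$, and each $v_l$ has rank at most $k$. Hence

$$\operatorname{rank}(B-h)\le1+K+m^2+mK\le4m^2K.$$

We average over independent uniform $s,x$, using the identity

$$3^r\,\mathbf 1\{S\in\Lambda\}=\sum_{\xi\in\boldsymbol C}\omega^{\xi^TS}.$$

For $\xi\ne0$, the form $\xi^TS$ involves at least $m/2$ of the products $s_ix_i$. Moreover $3^r(3/4)^{m/4}\le3e^{-m/20}$, because $r\le 1+m/100$. Since $B-h\ge0$ on $\{S\in\Lambda\}$ and $|B-h|\le6$, Claim 2 yields

$$0\le\boldsymbol E\big[(B-h)\,3^r\mathbf 1\{S\in\Lambda\}\big]\le\boldsymbol EB-h+36m\sqrt K\,e^{-m/20}.\tag{4}$$

The same expansion, with Claim 2 applied to a constant matrix, shows that each coset of $\Lambda$ has probability at most $3^{-r}(1+3e^{-m/20})$. For $m\ge40$ this is at most $\frac32\,3^{-r}$. If $\operatorname{dist}(S,\Lambda)^2<\rho$, then $S$ differs from a point of $\Lambda$ in fewer than $\rho$ coordinates. By Claim 3, it then lies in one of at most $3^{r-1}$ cosets. Thus

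$$\boldsymbol P\{\operatorname{dist}(S,\Lambda)^2<\rho\}\le1/2.\tag{5}$$

By Lemma 4, (4) and (5), the average loss of the investors is at least

$$\frac{\ell h}2-36\ell m\sqrt K\,e^{-m/20}-\frac{2L\theta^4}{\kappa^4m^4}.$$

We have $h\ge c\theta^2\nu^2/m^4$, with $c$ independent of $\theta$. Fix $\theta$ so small that the last term is at most $\ell h/8$. If $K\le e^{m/20}$ and $m$ exceeds a constant, the middle term is also at most $\ell h/8$. Some investor then loses at least $c_1\nu^2/m^4$, for a constant $c_1>0$.

Finally, put

$$Y=\Big(\frac{c_1}{2\varepsilon}\Big)^{1/4},\qquad\nu=\min\{N-1,\lfloor Y^2\rfloor\},\qquad k=\lfloor Y/\sqrt\nu\rfloor.$$

The loss exceeds $\varepsilon$, while $m\ge\sqrt\nu\,Y/2\ge c\,\Omega(N,\varepsilon)$. This completes the proofs of Theorem 4 and Theorem 1.

**Remark.** The position limits need not be imposed from outside. The set $\boldsymbol A$ is a symmetric convex body. Mix the return law with an arbitrarily small amount of a law whose support is the polar of $\boldsymbol A$. Then $\boldsymbol A$ is exactly the set of portfolios whose payoff stays in $[-1,1]$ almost surely, and expected utilities change arbitrarily little.

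Without side information, $N$ funds trivially suffice. The dimension-free bound is nevertheless sharp in that classical setting as well.

**Proposition 2.** *There is a market without side information, with $\boldsymbol A$ the simplex of long-only portfolios, that requires $\exp(c\varepsilon^{-1/2})$ funds.*

*Proof.* Index the assets by the packing used in Proposition 1. Asset $s$ returns $y_{ij}+ts_ie_j/(2\kappa)$, with $(i,j)$ uniform. Take the utilities $u_s$ of this subsection. By (2), the tangent inequality at asset $s$ shows that a portfolio $a$ loses at least

$$\frac{t^2}{4\kappa}\sum_{s'}a_{s'}\Big(1-\frac{s^Ts'}m\Big)\ge\frac{t^2}{8\kappa}(1-a_s)$$

for $u_s$. If $\varepsilon<t^2/(16\kappa)$, each investor must hold more than one half of her own asset. The resulting portfolios form a strictly diagonally dominant matrix, so they span a space of dimension at least $e^{m/8}$. $\square$

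### 2.5 Learning the funds

We return to one asset with $|R|\le1$, $\boldsymbol A=[-1,1]$ and arbitrary features $X\in\mathbb R^p$. The conditional law of $R$ may be impossible to learn. Since the holdings in Theorem 2 do not depend on the market, we can replace that law by a forecast, using the indistinguishability method of [9, 10]. Let $f_q(x)$ be $q^Tx$ clipped to $[-1,1]$.

**Theorem 5.** *Let $0<\varepsilon\le1/2$. From an i.i.d. sample of size*

$$n\ge C\varepsilon^{-4}\log(1/\varepsilon)\,\big(p+\varepsilon^{-1/2}+\log(1/\delta)\big),$$

*one can construct $\exp(C\varepsilon^{-1/4})$ funds with the following property. With probability at least $1-\delta$, every $u\in\boldsymbol U$ obtains a certainty equivalent of at least $\sup_q\mathrm{CE}_u(f_q)-\varepsilon$, using holdings that depend only on $u$.*

*Proof.* Round $R$ to a grid of mesh at most $\varepsilon$. Replace $\boldsymbol U$ by a uniform $\varepsilon$-net, which can be taken of size $\exp(C\varepsilon^{-1/2})$ [13]. Both steps change expected utilities by $O(\varepsilon)$.

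Maintain a forecast $\hat F_x$ on the grid, initially uniform. Let $f_u$ be the policy that Theorem 2 builds from it. A *test* is a function $g(x,r)=\pm u(rf(x))$, where $u$ is in the net and $f$ is either $f_u$ or some $f_q$. Its discrepancy is

$$D(g)=\boldsymbol E\Big[g(X,R)-\int g(X,r)\,\hat F_X(dr)\Big].$$

The integrand is a bounded $2e^\beta$-Lipschitz function of $f(X)$, and the class $\{f_q\}$ has pseudo-dimension $O(p)$. By the entropy bound for such classes [21] and bounded differences, a fresh batch of size $C\varepsilon^{-2}(p+\varepsilon^{-1/2}+\log(1/\delta'))$ estimates all discrepancies within $\varepsilon$, with probability at least $1-\delta'$.

If some estimate exceeds $2\varepsilon$, multiply $\hat F_x(r)$ by $\exp(\varepsilon e^{-2\beta}g(x,r))$, normalize, and repeat with a fresh batch. Since $D(g)\ge\varepsilon$ and $|g|\le e^\beta$, Hoeffding's lemma shows that $-\boldsymbol E\log\hat F_X(R)$ decreases by at least $\varepsilon^2e^{-2\beta}/2$. This quantity is nonnegative and starts at $O(\log(1/\varepsilon))$. There are thus at most $C\varepsilon^{-2}\log(1/\varepsilon)$ rounds, and we take $\delta'$ to be $\delta$ divided by this number.

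At termination, all discrepancies are at most $3\varepsilon$ in absolute value. Under the forecast, $f_u$ is within $\varepsilon$ of every $f_q$. Under the rounded market it is therefore within $7\varepsilon$. Rescaling $\varepsilon$ finishes the proof. $\square$

## 3 Conclusion

An approximate mutual fund theorem holds in every bounded market, whatever the side information, and the worst-case number of funds is $\exp(\Theta(\min\{\sqrt N\varepsilon^{-1/4},\varepsilon^{-1/2}\}))$. Keeping managers ignorant of preferences and clients ignorant of the market costs only a constant factor in the exponent.

Two questions remain open. The growth in $N$ in Theorem 4 uses binding limits on positions, and we do not know the sharp dependence on $N$ when no limit binds. Also, our funds are in general nonlinear in the features, and requiring them to be linear may raise the exponent $1/4$.

## 4 Appendix

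**Claim 1.** *For integers $N,k\ge1$, there is a random estimate $\hat z$ of a point $z$ in the unit ball of $\mathbb R^N$ with the following properties. It takes values in a fixed finite set. The probability of each value is a polynomial in $z$ of degree at most $2N(k-1)$. Finally, $\boldsymbol E\|\hat z-z\|^2\le C/k^2$ for an absolute constant $C$.*

*Proof.* Lift $z$ to $\tilde z=(z,\sqrt{1-\|z\|^2})$ on the unit sphere of $\mathbb R^{N+1}$. Draw a point of the sphere with density proportional to $f(\psi)^{2N+2}$, where $\psi$ is its angle to $\tilde z$ and

$$f(\psi)=\frac{|\sin(k\psi/2)|}{k\sin(\psi/2)}.$$

The normalizing constant does not depend on $z$. The Fejér kernel $f^2$ is a polynomial of degree $k-1$ in $\cos\psi$. Hence the density is a polynomial in $\tilde z$ of degree at most $(N+1)(k-1)$.

Partition the unit ball into finitely many cells of diameter at most $1/k$. Let $\hat z$ be a fixed representative of the cell containing the first $N$ coordinates of the random point. The event defining a cell is symmetric in the last coordinate. Odd powers of $\sqrt{1-\|z\|^2}$ therefore cancel, and its probability is a polynomial in $z$ of the stated degree.

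It remains to bound $\boldsymbol E\psi^2$. The angle has density proportional to $f(\psi)^{2N+2}\sin^{N-1}\psi$ on $[0,\pi]$. On $[0,1/k]$ we have $f\ge2/\pi$ and $\sin\psi\ge2\psi/\pi$, so the total mass is at least $(2/\pi)^{3N+1}k^{-N}/N$. Everywhere, $f(\psi)\le\pi/(k\psi)$, so

$$\int_{\psi>40/k}\psi^2f(\psi)^{2N+2}\sin^{N-1}\psi\,d\psi\le\frac{\pi^{2N+2}}{40^N\,N\,k^{N+2}}.$$

Since $\pi^5/8<40$, the ratio of these two bounds is at most $16/k^2$. Thus $\boldsymbol E\psi^2\le(40^2+16)/k^2$. Finally, $\|\hat z-z\|\le\psi+1/k$. $\square$

**Claim 2.** *Let $B(s,x)$ be a matrix of rank at most $K$, indexed by $\{\pm1\}^m\times\{\pm1\}^m$. Let $\xi\in\mathbb F_3^m$ have $d$ nonzero coordinates. For independent uniform $s,x$ and $\omega=e^{2\pi\mathrm i/3}$,*

$$\Big|\boldsymbol E\,B(s,x)\,\omega^{\sum_i\xi_is_ix_i}\Big|\le\sqrt K\,(3/4)^{d/2}\,\big(\boldsymbol EB^2\big)^{1/2}.$$

*Proof.* The matrix $2^{-m}\omega^{\sum_i\xi_is_ix_i}$ is a tensor product of normal $2\times2$ matrices with eigenvalues $\cos(2\pi\xi_i/3)$ and $\mathrm i\sin(2\pi\xi_i/3)$. Its operator norm is $(3/4)^{d/2}$. The trace norm of $2^{-m}B$ is at most $\sqrt K$ times its Frobenius norm, which is $(\boldsymbol EB^2)^{1/2}$. The claim follows from the duality between the trace and operator norms. $\square$

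**Claim 3.** *There is an absolute constant $0<\delta_0<1$ such that the following holds for all $\nu\ge1$, with $r=\max\{1,\lfloor\nu/100\rfloor\}$ and $\rho=\lceil\delta_0\nu\rceil$. Some $r$-dimensional subspace $\boldsymbol C\subset\mathbb F_3^\nu$ has all its nonzero vectors of Hamming weight at least $\nu/2$. Moreover, at most $3^{r-1}$ vectors of $\mathbb F_3^\nu$ have weight less than $\rho$.*

*Proof.* For $\nu<100$, use the span of the all-ones vector. Otherwise choose $r$ independent uniform generators. By Hoeffding's inequality, each nontrivial combination has weight below $\nu/2$ with probability at most $e^{-\nu/18}$. Since $3^{\nu/100}e^{-\nu/18}<1$, a suitable choice exists.

If $\delta_0\nu\le1$, only the zero vector has weight below $\rho$. Otherwise the number of such vectors is at most $(2e/\delta_0)^{\delta_0\nu}$. For small $\delta_0$ and $\nu>1/\delta_0$, this is at most $3^{\nu/100-2}\le3^{r-1}$. $\square$

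## References

[1] Anonymous. "Big data portfolio optimization". Manuscript submitted to NIPS (2016).

[2] Thierry Bazier-Matte and Erick Delage. "Generalization bounds for regularized portfolio selection with market side information". Les Cahiers du GERAD G-2018-77 (2018).

[3] Louay Bazzi. "Polylogarithmic independence can fool DNF formulas". In: *SIAM Journal on Computing* 38 (2009).

[4] Harry Buhrman and Ronald de Wolf. "Communication complexity lower bounds by polynomials". In: *IEEE Conference on Computational Complexity* (2001).

[5] David Cass and Joseph Stiglitz. "The structure of investor preferences and asset returns, and separability in portfolio allocation". In: *Journal of Economic Theory* 2 (1970).

[6] Arjan Cornelissen, Yassine Hamoudi, and Sofiene Jerbi. "Near-optimal quantum algorithms for multivariate mean estimation". In: *STOC* (2022).

[7] Nikolai Dokuchaev. "On the structure of multifactor optimal portfolio strategies". In: *ESAIM: COCV* 24 (2018).

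[8] Günter Franke and Ferdinand Graf. "Does portfolio optimization pay?" University of Konstanz Working Paper 2011-19.

[9] Parikshit Gopalan, Lunjia Hu, Michael Kim, Omer Reingold, and Udi Wieder. "Loss minimization through the lens of outcome indistinguishability". arXiv:2210.08649 (2022).

[10] Parikshit Gopalan, Princewill Okoroafor, Prasad Raghavendra, Abhishek Shetty, and Mihir Singhal. "Omnipredictors for regression and the approximate rank of convex functions". arXiv:2401.14645 (2024).

[11] Stefan Heinrich. "Quantum integration in Sobolev classes". In: *Journal of Complexity* 19 (2003).

[12] Lunjia Hu, Anish Jayant, Peter Li, Princewill Okoroafor, and Abhishek Shetty. "Communication complexity of universal features". arXiv:2610.27402 (2026).

[13] Andrey Kolmogorov and Vladimir Tikhomirov. "ε-entropy and ε-capacity of sets in function spaces". In: *Uspekhi Matematicheskikh Nauk* 14 (1959).

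[14] Harry Markowitz. "Portfolio selection". In: *The Journal of Finance* 7 (1952).

[15] Donald Newman and Harold Shapiro. "Jackson's theorem in higher dimensions". In: *On Approximation Theory*. Birkhäuser, 1964.

[16] Erich Novak. "Quantum complexity of integration". In: *Journal of Complexity* 17 (2001).

[17] Stephen Ross. "Mutual fund separation in financial theory: the separating distributions". In: *Journal of Economic Theory* 17 (1978).

[18] Walter Schachermayer, Mihai Sîrbu, and Erik Taflin. "In which financial markets do mutual fund theorems hold true?" In: *Finance and Stochastics* 13 (2009).

[19] Alexander Sherstov. "The pattern matrix method". In: *SIAM Journal on Computing* 40 (2011).

[20] James Tobin. "Liquidity preference as behavior towards risk". In: *Review of Economic Studies* 25 (1958).

[21] Aad van der Vaart and Jon Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
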